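\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\par}

\begin{document}
\title{Reading the Shifts From the Drift: What One Agent's Velocity Reveals About a Consensus Network With Saturating Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imperfect actuators and sensors make a consensus network drift. This paper asks whether the drift identifies the imperfections. Constant references are applied to scalar first-order agents, and only the long-run average velocity of one agent is recorded. The connected graph, every actuation map, and the two sensing maps of every edge are unknown. The actuators are strictly increasing with a common range. The sensors are bounded and analytic, have positive slope, and obey a tail condition met by shifted and scaled $\tanh$ and $\arctan$ maps. In this class, we characterize exactly when two networks give the same record for all references. Once constant sensor offsets are absorbed into the actuators, the graph and the actuators are always determined. The sensors obey a dichotomy on each block of the graph. If the block is a bridge, or is reciprocal up to node weights, the distance axis of each edge can be warped freely without changing the record. Otherwise, all its sensors are determined up to one scale factor and the origins of the agents' coordinates. In a 2-connected network, a mismatch on a single edge therefore makes every sensor identifiable in this sense. Examples show that the classification fails for unbounded sensors and for sensors that are only smooth.
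\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{group} of robots that should come to rest often keeps moving when its members disagree about their relative measurements \cite{demarina2015}. Xu, Morella Violeta, and Garc\'ia de Marina \cite{xu2026} explain this drift in consensus networks by modeling actuators and sensors as shifted monotone functions, with two distinct sensing maps on each edge. Their results start from the maps and predict the motion. In practice the maps are unknown, while the drift can be measured by watching one robot for a long time. It is natural to ask how much of the network can be recovered from the way this velocity responds to constant commands. The formulas of \cite{xu2026} suggest very little: with ideal sensors, the drift is independent of the graph and involves the actuators only through the sum of their inverses.

Earlier identification results use richer measurements or fewer unknowns. Timme \cite{timme2007} reconstructs oscillator networks from the responses of all phase differences and of the collective frequency to constant drives. Sharf and Zelazo \cite{sharf2019} recover a weighted graph from the agents' steady outputs under constant inputs, given the shapes of the nonlinearities. Couplings of a drifting linear consensus network are inferred from a snapshot of its states in \cite{lampert2026}, and a single reciprocal law shared by all edges is recovered from equilibrium responses in \cite{washburn2026}. Vizuete and Hendrickx \cite{vizuete2024} identify heterogeneous nonlinear edge functions from few measured nodes, using a known graph and time-resolved input-output maps; see \cite{anantharaman2026} for acyclic networks in continuous time. Closest to our data, Aeyels and De Smet \cite{aeyels2008,desmet2009} describe the average velocities under reciprocal saturating interactions in terms of the saturation levels, so the shapes of such interactions cannot be seen in the drift. For exponential interactions, the question is related to recovering a matrix from its principal minors \cite{loewy1986}.

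This paper solves the inverse problem for a nonparametric class of saturating sensors, and shows that bridges and reciprocity are the only obstructions. No position, transient, or edge is observed. The drift first reveals which pairs of outputs the two sensors of an edge can produce, but not the distance at which each pair occurs. Distances are then fixed by the requirement that relative states sum to zero around cycles. This is the constraint that makes shifted sensing harder to analyze than shifted actuation in \cite{xu2026}. It leaves no trace in the drift of a reciprocal network, but one departure from reciprocity makes it visible throughout a 2-connected block.

Under Assumptions~\ref{ass_graph}--\ref{ass_sen} below, and with exact data for all constant references, the contributions are the following.
\begin{itemize}
\item[1)] The drift of one agent determines the graph, every actuator, and the curve traced by the two sensor outputs of every edge, up to constants exchanged between an agent's sensors and its actuator.
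\item[2)] All networks with the same drift are classified. On bridges and on blocks that are reciprocal up to node weights, each edge keeps one free function. On every other block, only a scale factor and the coordinate origins remain free.
\item[3)] On a 2-connected graph, one mismatched pair of horizontal shifts suffices for the drift to determine the whole dynamics, including transients, up to these origins and a joint rescaling of length and time.
\item[4)] Closed-form examples show that the classification does not extend to unbounded or to non-analytic sensors.
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:act} identifies the graph and the actuators, and Section~\ref{sec:sen} proves the classification. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions.

\section{Notation}
\label{sec:notation}
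The vectors $e_i$, $\one$, and $\one_A$ are the $i$-th unit vector, the all-ones vector, and the indicator of $A$. An overline denotes closure. The graph $\G$ is simple and undirected, with nodes $\V=\{1,\dots,N\}$, $N\ge2$, and neighbor sets $\mathcal N_i$. We write $\G[A]$ for the subgraph induced by $A\subseteq\V$, and $\G-k$ for $\G[\V\setminus\{k\}]$.

A graph is \emph{2-connected} if it has at least three nodes and stays connected when any one is deleted. A \emph{block} is a bridge or a maximal 2-connected subgraph. Blocks are induced subgraphs, and they partition the edges. An \emph{ear} of a 2-connected graph is a path with distinct ends whose inner nodes, if any, have degree two, and such that deleting its edges and inner nodes leaves a 2-connected graph. A \emph{theta graph} consists of three internally disjoint paths with the same ends; it contains three cycles.

We use three consequences of Menger's theorem for 2-connected graphs \cite{bollobas1998}. Any two edges lie on a common cycle. Any two pairs of nodes are joined by two disjoint, possibly trivial, paths. Finally, if $|S|\ge2$, a node $k\notin S$ has a \emph{fan} to $S$, i.e., two paths to $S$ that share only $k$ and meet $S$ only at their ends.

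\section{The drift map and the inverse problem}
\label{sec:problem}

\subsection{System description}
We combine the shifted actuation and sensing of \cite{xu2026} and apply a constant reference $r\in\R^N$:
\begin{equation}\label{eq:sys}
\dot x_i=F_i\big(r_i-p_i(x)\big),\quad
p_i(x):=\sum_{j\in\mathcal N_i}\psi_{ij}(x_i-x_j).
\end{equation}
We call $p(x)$ the \emph{load} and denote the right-hand side by $g^r(x)$. A \emph{network} is a triple $(\G,F,\psi)$ satisfying the following assumptions.

\begin{assumption}\label{ass_graph}
\textit{Connectivity -} $\G$ is connected, and each edge $\{i,j\}$ carries two maps $\psi_{ij},\psi_{ji}:\R\to\R$.
\end{assumption}

\begin{assumption}\label{ass_act}
\textit{Invertible Actuation -} The maps $F_i:\R\to\R$ are locally Lipschitz and strictly increasing, and they have the same range $\mathcal R$, which may be bounded.
\end{assumption}

\begin{assumption}\label{ass_sen}
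\textit{Saturating Sensing -} Each $\psi_{ij}$ is bounded and real-analytic, with $\psi_{ij}'>0$. Each sensitivity ratio
\begin{equation}\label{eq:rho}
\rho_{ij}(s):=\psi_{ij}'(s)/\psi_{ji}'(-s)
\end{equation}
has limits $\rho_{ij}(\pm\infty)\in[0,\infty]$, and these are not $0$ at one end and $\infty$ at the other.
\end{assumption}

The ratio \eqref{eq:rho} is the quantity bounded in the paired-sensitivity condition of \cite{xu2026}. Assumption~\ref{ass_sen} holds if each sensor has the form $af(k(s-h))+b$, with its own $a,k>0$ and $h,b\in\R$, and its own choice of $f$ among $\tanh s$, $\arctan s$, and $s/\sqrt{1+s^2}$. Indeed, each of these derivatives decays at the same rate at both ends.

A constant can be moved from $\psi_{ij}$ into the argument of $F_i$ without changing \eqref{eq:sys}. We remove this ambiguity throughout by the normalization
\begin{equation}\label{eq:norm}
\psi_{ij}(-\infty)=0,\qquad \sigma_{ij}:=\psi_{ij}(+\infty)>0.
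\end{equation}

The Jacobian $L(x):=Dp(x)$ is a weighted Laplacian with off-diagonal entries $-\psi_{ij}'(x_i-x_j)$ on the edges. We use the matrix-tree theorem \cite{chaiken1982} in the following form. All proper principal submatrices of $L(x)$ are invertible. The minor $\tau_k(x)$ obtained by deleting row and column $k$ is
\begin{equation}\label{eq:tree}
\tau_k(x)=\sum_{T}\ \prod_{(i,j)\in T}\psi_{ij}'(x_i-x_j)>0,
\end{equation}
where $T$ runs over the spanning trees oriented toward $k$. The vector $\tau(x)$ spans the left kernel of $L(x)$.

\subsection{Objective}
The \emph{drift map} of a network is
\[
\nu(r):=\lim_{t\to\infty}x_1(t)/t,\qquad r\in\R^N.
\]
By Lemma~\ref{lem_vel} below, it is well defined and independent of $x(0)$. Our objective is to find all networks $(\tilde\G,\tilde F,\tilde\psi)$ on the same labeled agents with $\tilde\nu=\nu$. Tildes always refer to this second network.

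Two notions enter the answer. A family of \emph{warps} between networks on the same graph consists of increasing bijections $\omega_{ij}:\R\to\R$ with
\begin{equation}\label{eq:warp}
\tilde\psi_{ij}(\omega_{ij}(s))=\psi_{ij}(s),\qquad \omega_{ji}(-s)=-\omega_{ij}(s).
\end{equation}
A warp changes the distance axis of both sensors of an edge in the same way. Since $\omega_{ij}=\tilde\psi_{ij}^{-1}\circ\psi_{ij}$, warps are analytic diffeomorphisms, and $\tilde\rho_{ij}\circ\omega_{ij}=\rho_{ij}$. Conversely, any choice of one increasing analytic diffeomorphism per edge defines a network through \eqref{eq:warp}.

Following the terminology of gain graphs \cite{zaslavsky1989}, a cycle is \emph{balanced} if the ratios $\rho_{ij}$ along it are constant and their product is one. A subgraph is balanced if all its cycles are, and \emph{unbalanced} otherwise. Bridges are thus balanced. A 2-connected subgraph is balanced if and only if it is reciprocal up to node weights, i.e., there are $\mu_i>0$ such that, on all its edges,
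\begin{equation}\label{eq:bal}
\mu_i\psi_{ij}'(s)=\mu_j\psi_{ji}'(-s),\qquad s\in\R.
\end{equation}

\section{Identification of the graph and the actuation}
\label{sec:act}

For nonempty $A\subseteq\V$, let $p^A$ be the load map of $\G[A]$, and let $\Sigma_A:=p^A(\R^A)$ be its \emph{load set}.

We need the comparison principle behind \cite[Thm.~2(i)]{xu2026}. If $x,y$ are $C^1$ curves with $\dot x_i-g_i^r(x)\le\dot y_i-g_i^r(y)+\epsilon(t)$ for all $i$, then $\max_i(x_i-y_i)$ grows at a rate at most $\epsilon(t)$. Indeed, $p_i(x)\ge p_i(y)$ at every maximizing index. Connectivity is not needed here. Together with the standard vanishing-discount construction of half-lines (cf.\ \cite{kohlberg1980}), this gives the following auxiliary lemma, proved in Appendix~\ref{app_vel}.

\begin{lemma}\label{lem_vel}
\textit{Average Velocities -} The limit $v(r):=\lim_{t\to\infty}x(t)/t$ exists, does not depend on $x(0)$, and is continuous in $r$. It is the only vector $v$ such that, for each nonempty level set $A=\{i:v_i=c\}$, the values $F_i^{-1}(c)$, $i\in A$, are defined and
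\begin{equation}\label{eq:level}
\Big(r_i-F_i^{-1}(c)-\sum_{j\in\mathcal N_i:\,v_j<c}\sigma_{ij}\Big)_{i\in A}\in\overline{\Sigma_A}.
\end{equation}
\end{lemma}

An observer of agent $1$ does not see whether the others keep up with it. This can be tested by checking whether agent $1$ responds to every reference. Define, from $\nu$ alone,
\[
\mathcal S_c:=\{r:\ \nu(r)=c<\nu(r+\epsilon e_j)\ \ \forall j\in\V,\ \forall\epsilon>0\}.
\]

\begin{lemma}\label{lem_level}
\textit{Responsive References -} The set $\mathcal S_c$ is empty for $c\notin\mathcal R$. For $c\in\mathcal R$,
\begin{equation}\label{eq:Sc}
\overline{\mathcal S_c}=\big(F_i^{-1}(c)\big)_{i\in\V}+\overline{\Sigma_\V}.
\end{equation}
\end{lemma}
\begin{pf}
Let $c\in\mathcal R$ and $r_i=F_i^{-1}(c)+p_i(x^0)$. Then $x^0+ct\one$ is a solution, so $\nu(r)=c$. Fix $j$ and $\epsilon>0$. The principal submatrix of $L(x^0)$ on $\V\setminus\{j\}$ is invertible, so there are points $y$ arbitrarily close to $x^0$ with $p_i(y)<p_i(x^0)$ for all $i\ne j$. If $y$ is close enough, all entries of $g^{r+\epsilon e_j}(y)$ exceed some $c'>c$. Comparison with $y+c't\one$ gives $\nu(r+\epsilon e_j)\ge c'$. Hence $r\in\mathcal S_c$.

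Conversely, let $r\in\mathcal S_c$ and $A:=\{i:v_i(r)=c\}$, so that $1\in A$. Suppose that some $j\notin A$ exists. Choose $r'=r+\epsilon e_j$ with $\epsilon>0$ so small that the strict inequalities between entries of $v(r)$ persist in $v(r')$. Under both references, each sensor from $A$ to its complement tends to the same saturation level. The restrictions of the two solutions to $A$ thus solve the same system on $\G[A]$, up to errors that tend to zero. By comparison, their difference is $o(t)$. This gives $\nu(r')=c$, a contradiction. Hence $A=\V$, and \eqref{eq:level} completes the proof. \qed
\end{pf}

\begin{lemma}\label{lem_face}
\textit{Load Sets of Subgraphs -} The set $\overline{\Sigma_\V}$ determines all sets $\overline{\Sigma_A}$, the graph $\G$, and the set $\Sigma_A$ whenever $\G[A]$ is connected.
\end{lemma}
\begin{pf}
Let $k\in A$ and $|A|\ge2$. A sequence $p_k^A(x^n)$ tends to $\sup p_k^A$ exactly when $x_k^n-x_j^n\to+\infty$ for all neighbors $j$ of $k$ in $A$. In that case $\psi_{jk}(x_j^n-x_k^n)\to0$. Therefore $\overline{\Sigma_{A\setminus\{k\}}}$ is obtained by taking the points of $\overline{\Sigma_A}$ with the largest $k$-th coordinate and deleting that coordinate. This determines every $\overline{\Sigma_A}$. Moreover, $\{i,j\}$ is an edge if and only if $\overline{\Sigma_{\{i,j\}}}\ne\{0\}$.

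Now let $\G[A]$ be connected. We claim that $q\in\overline{\Sigma_A}$ lies in $\Sigma_A$ if and only if, for each nonempty $S\subsetneq A$, some $q'\in\overline{\Sigma_A}$ satisfies $q_i'>q_i$ for all $i\in S$. For $q\in\Sigma_A$, such a $q'$ exists because the principal submatrix of $Dp^A$ on $S$ is invertible.

For $q\notin\Sigma_A$, write $q=\lim p^A(x^n)$, where $\max_ix_i^n=0$ and $x^n$ converges in $[-\infty,0]^A$. The set $S$ of coordinates with finite limits is nonempty and proper. Given $y\in\R^A$, pass to a subsequence along which one index $i$ minimizes $y_i-x_i^n$ over $S$. Then $y_i-y_j\le x_i^n-x_j^n$ for $j\in S$, and also for $j\in A\setminus S$ when $n$ is large. Thus $p_i^A(y)\le q_i$. No point of $\Sigma_A$, and hence none of its closure, exceeds $q$ on all of $S$. \qed
\end{pf}

\begin{theorem}\label{thm_graph}
\textit{Graph and Actuation Recovery -} Consider two networks satisfying Assumptions~\ref{ass_graph}--\ref{ass_sen} and \eqref{eq:norm}. Then $\tilde\nu=\nu$ if and only if $\tilde F=F$ and $\tilde\Sigma_\V=\Sigma_\V$. In that case $\tilde v=v$, $\tilde\G=\G$, the sensors are related by warps, and
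\begin{equation}\label{eq:H}
\tilde\Sigma_A=\Sigma_A\quad\text{whenever $\G[A]$ is connected.}
\end{equation}
The actuators are given by
\begin{equation}\label{eq:Finv}
F_i^{-1}(c)=\inf\{r_i:\ r\in\mathcal S_c\},\qquad c\in\mathcal R.
\end{equation}
\end{theorem}
\begin{pf}
By Lemma~\ref{lem_level}, $\nu$ determines $\mathcal R$. Since $\inf p_i=0$, \eqref{eq:Sc} gives \eqref{eq:Finv}. Hence $\nu$ determines $F$, then $\overline{\Sigma_\V}$, and then $\Sigma_\V$ by Lemma~\ref{lem_face}.

Suppose now that $\tilde F=F$ and $\tilde\Sigma_\V=\Sigma_\V$. Lemma~\ref{lem_face} gives $\tilde\G=\G$ and \eqref{eq:H}. For an edge, $\Sigma_{\{i,j\}}$ is the curve $\{(\psi_{ij}(s),\psi_{ji}(-s)):s\in\R\}$. Equality of these curves shows that $\tilde\sigma_{ij}=\sigma_{ij}$ and that $\omega_{ij}:=\tilde\psi_{ij}^{-1}\circ\psi_{ij}$ satisfies \eqref{eq:warp}. Finally, condition \eqref{eq:level} is the same for both networks, so $\tilde v=v$. \qed
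\end{pf}

In particular, recording the average velocities of all agents gives no more information than recording one of them.

\begin{remark}\label{rem_weak}
\textit{Weaker Hypotheses -} This section uses only that the sensors are bounded and $C^1$ with positive slope. Also, if the actuator ranges merely overlap, as in \cite{xu2026}, Lemma~\ref{lem_level} holds with $\mathcal R$ equal to their intersection. Equality of drift maps then has the same consequences for the graph and the sensors, and \eqref{eq:Finv} recovers each $F_i^{-1}$ on $\mathcal R$.
\end{remark}

\section{Identification of the sensing}
\label{sec:sen}

\subsection{Preliminaries}
It remains to decide which warps preserve the load sets. In Lemmas~\ref{lem_cycle} and~\ref{lem_ear}, the two networks share a graph, are related by warps, and satisfy \eqref{eq:H}. These properties pass to connected induced subgraphs. The warps are \emph{trivial} on a subgraph if there are $\lambda>0$ and numbers $\theta_i$ such that, on all its edges,
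\begin{equation}\label{eq:triv}
\omega_{ij}(s)=\lambda s+\theta_i-\theta_j.
\end{equation}

Two operations preserve Assumption~\ref{ass_sen}, \eqref{eq:H}, balance, and triviality. \emph{Reweighting} multiplies $\psi_{ij}$ and $\tilde\psi_{ij}$ by $\mu_i>0$. It leaves the warps unchanged, multiplies $\rho_{ij}$ by $\mu_i/\mu_j$, and divides $\tau_i$ by $\mu_i$ up to a common factor. \emph{Rescaling} replaces $\tilde\psi_{ij}(s)$ by $\tilde\psi_{ij}(\lambda s+\theta_i-\theta_j)$, and turns the warps \eqref{eq:triv} into the identity.

Call a family $\mathcal C$ of cycles \emph{admissible} if no theta subgraph contains exactly one member of $\mathcal C$. The cycles through a given edge form an admissible family. So do the unbalanced cycles, because two balanced cycles of a theta graph force the third to be balanced. A subgraph is \emph{marked} if it is 2-connected and contains a member of $\mathcal C$. The next two lemmas are proved in Appendices~\ref{app_red} and~\ref{app_tr}.

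\begin{lemma}\label{lem_red}
\textit{Graph Reduction -} Let $\mathcal C$ be admissible, and let $\G$ be marked and not a cycle. Then at least one of the following holds.
\begin{enumerate}[(a)]
\item Deleting some ear with at least one inner node leaves a marked graph.
\item There are distinct nodes $k,k'$ of degree at least three such that $\G-k$ and $\G-k'$ are marked.
\end{enumerate}
\end{lemma}

In case (b), the overlap $\G-k-k'$ is connected and has an edge. The graphs $\G-k$ and $\G-k'$ cover all edges except $\{k,k'\}$, which is an ear if it is present.

\begin{lemma}\label{lem_tr}
\textit{Nonzero Transfer Resistance -} Let $\G$ be 2-connected with $\rho_{ij}\equiv1$ on all edges. For nodes $a\ne b$ and $u\ne u'$, the analytic function
\[
R(x):=(e_a-e_b)^\top L(x)^\dagger(e_u-e_{u'})
\]
is not identically zero. Here $\dagger$ denotes the pseudoinverse.
\end{lemma}

\subsection{Rigidity of unbalanced blocks}
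We begin with a single cycle. This is the only step that uses the limits in Assumption~\ref{ass_sen}.

\begin{lemma}\label{lem_cycle}
\textit{Cycle Rigidity -} If $\G$ is an unbalanced cycle, the warps are trivial.
\end{lemma}
\begin{pf}
Number the nodes cyclically, and write $\psi_l,\rho_l,\omega_l,\sigma_l$ for the objects of the oriented edge $(l,l+1)$. Given $z$ in the hyperplane $H:=\{z:\sum_lz_l=0\}$, choose $x$ with $x_l-x_{l+1}=z_l$. By \eqref{eq:H}, there is $y$ with $\tilde p(y)=p(x)$. Put
\[
w_l:=\omega_l^{-1}(y_l-y_{l+1}),\qquad \delta_l:=\psi_l(w_l)-\psi_l(z_l),
\]
so that $\sum_l\omega_l(w_l)=0$. We show that $w=z$ on a nonempty open subset of $H$.

(Propagation) Define $\chi_l$ on $(0,\sigma_l)$ by $\chi_l(\psi_l(s))=-\psi_{l+1,l}(-s)$. This function is strictly increasing, continuous, and bounded, hence uniformly continuous. Its derivative at $\psi_l(s)$ is $1/\rho_l(s)$. Equality of the loads at node $l+1$ reads
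\begin{equation}\label{eq:prop}
\delta_{l+1}=\chi_l(\psi_l(z_l)+\delta_l)-\chi_l(\psi_l(z_l)).
\end{equation}
If $w\ne z$, all $\delta_l$ are therefore nonzero and have the same sign. The mean value theorem then gives points $\xi_l$ between $z_l$ and $w_l$ with
\begin{equation}\label{eq:prod}
\textstyle\prod_l\rho_l(\xi_l)=1.
\end{equation}

(Choice of two edges) There are edges $k\ne m$ and real numbers $z_l^*$, $l\ne k,m$, such that
\[
\Pi:=\rho_k(+\infty)\,\rho_m(-\infty)\prod_{l\ne k,m}\rho_l(z_l^*)
\]
is not of the form $0\cdot\infty$ and differs from one. To see this, suppose first that all limits are finite and positive. If all ratios are constant, any choice works because the cycle is unbalanced. Otherwise, choose $k,m$ different from an edge with nonconstant ratio, and vary $z^*$ on that edge.

Suppose next that $\rho_k(+\infty)=\infty$ for some $k$; the other three cases of a zero or infinite limit are symmetric. If $\rho_m(-\infty)>0$ for some $m\ne k$, then $\Pi=\infty$. Otherwise, take distinct $m,m'\ne k$. Both ratios vanish at $-\infty$, so $\rho_{m'}(+\infty)<\infty$ by Assumption~\ref{ass_sen}. The pair $(m',m)$ gives $\Pi=0$.

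(Passage to saturation) Suppose that $w\ne z$ along a sequence in $H$ with $z_k\to+\infty$ and $z_l\to z_l^*$ for $l\ne k,m$. Then $z_m\to-\infty$. According to the common sign of the $\delta_l$, either $0<\delta_k<\sigma_k-\psi_k(z_k)$ or $0<-\delta_m<\psi_m(z_m)$. Both bounds tend to zero, so \eqref{eq:prop} and uniform continuity give $\delta_l\to0$ for all $l$. Thus $w_l$ and $\xi_l$ have the same limit as $z_l$ in $[-\infty,\infty]$, and \eqref{eq:prod} gives $\Pi=1$, a contradiction.

Hence $w=z$ whenever $z_k$ is large enough and the $z_l$, $l\ne k,m$, are close enough to $z_l^*$. On this open set $\sum_l\omega_l(z_l)=0$, and by analyticity the identity holds on $H$. Differentiation gives $\omega_l'(z_l)=\omega_{l'}'(z_{l'})$ for $l\ne l'$. These two variables are independent on $H$, since the cycle has at least three edges. The warps are thus affine with one slope, and their intercepts sum to zero. This is \eqref{eq:triv}. \qed
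\end{pf}

Through \eqref{eq:H}, Lemma~\ref{lem_cycle} applies to every unbalanced chordless cycle. However, an edge of an unbalanced block may lie only on balanced chordless cycles. The following lemma shows that such an edge still feels the imbalance.

\begin{lemma}\label{lem_cur}
\textit{Vanishing Current Implies Balance -} Let $\G$ be 2-connected. If an edge $\{a,b\}$ satisfies $\rho_{ab}\equiv1$ and $\tau_a\equiv\tau_b$, then $\G$ is balanced.
\end{lemma}
\begin{pf}
Define the antisymmetric currents
\[
J_{ij}(x):=\tau_i(x)\psi_{ij}'(x_i-x_j)-\tau_j(x)\psi_{ji}'(x_j-x_i).
\]
The identity $\tau^\top L=0$ says that $\sum_{j\in\mathcal N_i}J_{ij}=0$ at each node, and the hypothesis gives $J_{ab}\equiv0$. It suffices to prove $J\equiv0$. Indeed, the product of the $\rho_{ij}(x_i-x_j)$ around any cycle then equals one for all $x$. On a cycle through $\{a,b\}$, the relative states of the other edges are independent, so their ratios are constant. Every edge lies on such a cycle.

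We use induction on $N$. On a cycle the current is the same on all edges, so $J\equiv0$. Assume that $\G$ is not a cycle.

(Induced subgraphs) Let $S\subsetneq\V$ contain $a,b$ and induce a 2-connected graph. Fix the states in $S$ and put all other nodes at $t$. The sum of $\psi_{ij}'(x_i-t)$ over the edges with $i\in S$, $j\notin S$ is integrable in $t$. It therefore tends to zero along a sequence $t_n$. Let $\pi^n$ be the corresponding vector $\tau$, normalized to have sum one on $S$. The net current out of $S$ vanishes, so, summing over the same edges,
\[
\sum\pi_j^n\psi_{ji}'(t_n-x_i)=\sum\pi_i^n\psi_{ij}'(x_i-t_n)\to0.
\]
Every limit point of $(\pi_i^n)_{i\in S}$ is thus a nonzero left null vector of $Dp^S(x)$ with equal entries at $a$ and $b$. Hence $\G[S]$ satisfies the hypothesis, and it is balanced by induction.

(Reduction to one ear) Apply Lemma~\ref{lem_red} to the cycles through $\{a,b\}$. In case (a), $\G$ consists of an ear $P$ and a balanced 2-connected graph $\G_1$ that contains $\{a,b\}$. In case (b), $\G-k$ and $\G-k'$ are balanced. Their weights in \eqref{eq:bal} are proportional on the connected overlap and can be combined. Either $\G$ is balanced, or the same decomposition holds with $P=\{k,k'\}$.

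(Current on the ear) Reweight so that $\rho\equiv1$ on $\G_1$. This keeps the hypothesis, because $\mu_a=\mu_b$. Let $P$ run from $u$ to $u'$, and let $J_P$ be the common current on its edges. The Laplacian $L_1$ of $\G_1$ is symmetric, and conservation of current at the nodes of $\G_1$ gives
\[
L_1\,\tau|_{\G_1}=-J_P\,(e_u-e_{u'}).
\]
Hence $0=\tau_a-\tau_b=-J_PR$, with $R$ as in Lemma~\ref{lem_tr} for $\G_1$. Both factors are analytic and $R\not\equiv0$, so $J_P\equiv0$. Then $\tau(x)$ has equal entries on $\G_1$, and $J\equiv0$. \qed
\end{pf}

We can now extend triviality across an ear. In the spirit of Poincar\'e recurrence, a nontrivial warp would generate infinite orbits that do not fit into a finite volume.

\begin{lemma}\label{lem_ear}
\textit{Ear Extension -} Let $\G$ be 2-connected and unbalanced, and let $\G_0$ be obtained by deleting an ear $P$. If the warps are trivial on $\G_0$, they are trivial on $\G$.
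\end{lemma}
\begin{pf}
Rescale so that $\tilde\psi=\psi$ on $\G_0$. Write $P=(k_0,\dots,k_n)$, with ends $a=k_0$ and $b=k_n$. Together with a shortest path from $a$ to $b$ in $\G_0$, it forms a chordless cycle. If this cycle is unbalanced, Lemma~\ref{lem_cycle} gives \eqref{eq:triv} on it, with $\lambda=1$ and with $\theta$ constant on its part in $\G_0$. Extending $\theta$ by this constant proves the claim. Otherwise, the ratios on $P$ are constant, and we reweight so that they equal one.

(Replacing the ear by one edge) Write $\psi_l,\tilde\psi_l,\omega_l,\sigma_l$ for the objects of $(k_{l-1},k_l)$. Then $\psi_{k_lk_{l-1}}(-s)=\sigma_l-\psi_l(s)$, and likewise for $\tilde\psi$. Fix $s_1,\dots,s_n\in\R$ and set
\begin{align*}
\zeta(t)&:=\textstyle\sum_l\psi_l^{-1}(\psi_l(s_l)+t),\\
\tilde\zeta(t)&:=\textstyle\sum_l\tilde\psi_l^{-1}(\psi_l(s_l)+t).
\end{align*}
These are increasing bijections from the same open interval, which contains $0$, onto $\R$. Denote their inverses by $\varphi$ and $\tilde\varphi$.

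Prescribe the load $\psi_{l+1}(s_{l+1})+\sigma_l-\psi_l(s_l)$ at each inner node $k_l$. In either network, this means that the sensor outputs along $P$ are $\psi_l(s_l)+t$ for a common $t$. Let $x$ now denote a state of $\G_0$ with $x_b=0$. The common value is $t=\varphi(x_a)$ in the first network and $t=\tilde\varphi(x_a)$ in the second. Let $p^0$ be the load map of $\G_0$ and put $m:=e_a-e_b$. Taking this slice of $\tilde\Sigma_\V=\Sigma_\V$ shows that
\begin{equation}\label{eq:images}
x\mapsto p^0(x)+\varphi(x_a)m,\qquad x\mapsto p^0(x)+\tilde\varphi(x_a)m
\end{equation}
have the same image. We claim that $\varphi=\tilde\varphi$.

(An infinite orbit) If $p^0(y)-p^0(x)=\beta m$ and $x_b=y_b=0$, then $y_a-x_a$ has the sign of $\beta$. This is clear if $y=x$. Otherwise, some maximizer of $y-x$ has a neighbor that is not a maximizer, so its load increases strictly. Likewise, the load of some minimizer decreases strictly. These nodes must be $a$ and $b$, in the order given by the sign of $\beta$.

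Suppose that $\varphi\ne\tilde\varphi$. After exchanging the two maps in \eqref{eq:images} if necessary, the open set $U:=\{x:\varphi(x_a)>\tilde\varphi(x_a)\}$ is nonempty. For $x\in U$, there is $y$ with
\[
p^0(y)-p^0(x)=\beta m,\qquad \beta=\varphi(x_a)-\tilde\varphi(y_a).
\]
If $y_a\le x_a$, then $\beta>0$, which violates the sign rule. Thus $y_a>x_a$ and $\beta>0$. It follows that $\varphi(y_a)>\varphi(x_a)>\tilde\varphi(y_a)$, so $y\in U$.

Let $\Phi(x)$ be obtained from $p^0(x)$ by adding entry $b$ to entry $a$ and then deleting entry $b$. Then $\Phi(y)=\Phi(x)$. Iterating the construction shows that every nonempty fiber of $\Phi|_U$ is infinite.

(Finite volume) Let $\tau^0$ be the vector \eqref{eq:tree} for $\G_0$. Row $b$ of $Dp^0$ equals $-\tau_a^0/\tau_b^0$ times row $a$, plus a combination of the rows other than $a,b$. Hence $\det D\Phi=\tau_b^0-\tau_a^0$. This function is integrable on $\{x_b=0\}$: the relative states along a spanning tree are linear coordinates there, and each term of \eqref{eq:tree} is a product of integrable functions of those coordinates. The area formula \cite{evans1992} gives
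\[
\int\#\big(U\cap\Phi^{-1}(\eta)\big)\,\mathrm d\eta=\int_U|\tau_b^0-\tau_a^0|\,\mathrm dx<\infty.
\]
The left integrand takes only the values $0$ and $\infty$, so both sides vanish. By analyticity, $\tau_a^0\equiv\tau_b^0$.

Extend $\tau^0$ by this common value along $P$. Since $\rho\equiv1$ on $P$, the result is a left null vector of $L$. Hence $\tau_{k_0}\equiv\tau_{k_1}$, and $\G$ is balanced by Lemma~\ref{lem_cur}. This contradiction proves $\varphi=\tilde\varphi$.

Finally, $\tilde\zeta(0)=\zeta(0)$ reads $\sum_l\omega_l(s_l)=\sum_ls_l$, for arbitrary $s_l$. The warps on $P$ are therefore translations whose sum is zero. This gives \eqref{eq:triv} on $\G$, with $\lambda=1$ and $\theta=0$ on $\G_0$. \qed
\end{pf}

\subsection{Classification}

\begin{theorem}\label{thm_main}
\textit{Drift Equivalence -} Two networks on the same agents, satisfying Assumptions~\ref{ass_graph}--\ref{ass_sen} and \eqref{eq:norm}, have the same drift map if and only if
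\begin{enumerate}[(i)]
\item they have the same graph and the same actuators;
\item their sensors are related by warps \eqref{eq:warp}; and
\item on each unbalanced block, $\omega_{ij}(s)=\lambda s+\theta_i-\theta_j$, where $\lambda>0$ and $\theta$ may depend on the block.
\end{enumerate}
\end{theorem}
\begin{pf}
(Necessity) Theorem~\ref{thm_graph} gives (i), (ii), and \eqref{eq:H}. For (iii), we prove by induction on the number of nodes that the warps are trivial on every unbalanced 2-connected induced subgraph. Since \eqref{eq:H} is inherited, we may call this subgraph $\G$. If it is a cycle, Lemma~\ref{lem_cycle} applies. Otherwise, apply Lemma~\ref{lem_red} to the unbalanced cycles.

In case (a), the warps are trivial off the ear by induction, and Lemma~\ref{lem_ear} concludes. In case (b), they are trivial on $\G-k$ and on $\G-k'$. The overlap is connected and has an edge, so the two slopes agree and the two vectors $\theta$ differ there by a constant. The warps are therefore trivial on all edges except possibly the ear $\{k,k'\}$, to which Lemma~\ref{lem_ear} applies.

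(Sufficiency) By Theorem~\ref{thm_graph}, we must show $\tilde\Sigma_\V=\Sigma_\V$. The relative states in different blocks can be chosen independently. Hence $\Sigma_\V$ is the Minkowski sum of the load sets of the blocks, padded with zeros, and it suffices to treat one block with node set $B$.

For a bridge, $\tilde\Sigma_B=\Sigma_B$ follows from \eqref{eq:warp}. For an unbalanced block, it follows from $\tilde p^B(\lambda x+\theta)=p^B(x)$. For a balanced 2-connected block, we use the classical variational description of monotone networks (cf.\ \cite{minty1960}). Reweight so that $\rho\equiv1$, and orient each edge once. Then
\[
p^B(x)=\sum_{(i,j)}\big[\sigma_{ij}e_j+\psi_{ij}(x_i-x_j)(e_i-e_j)\big].
\]
For any $t_{ij}\in(0,\sigma_{ij})$, the function
\[
x\mapsto\sum_{(i,j)}\int_0^{x_i-x_j}(\psi_{ij}(s)-t_{ij})\,\mathrm ds
\]
is coercive modulo $\one$, and its gradient vanishes at a minimizer. Consequently,
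\[
\Sigma_B=\Big\{\sum_{(i,j)}\big[\sigma_{ij}e_j+t_{ij}(e_i-e_j)\big]:\ 0<t_{ij}<\sigma_{ij}\Big\}.
\]
Warps preserve $\rho\equiv1$ and the levels $\sigma_{ij}$, so $\tilde\Sigma_B=\Sigma_B$. \qed
\end{pf}

The freedom on reciprocal blocks is the phenomenon found in \cite{aeyels2008,desmet2009}. Theorem~\ref{thm_main} shows that there is no intermediate case: a block has either one free function per edge or none.

\begin{corollary}\label{cor_dyn}
\textit{The Drift Determines the Transients -} In Theorem~\ref{thm_main}, let $\G$ be 2-connected and unbalanced, and let $\tilde\nu=\nu$. Then there are $\lambda>0$ and $\theta\in\R^N$ such that, for every $r$, the solutions of the second network are exactly the curves $\lambda x(t/\lambda)+\theta$, where $x$ solves \eqref{eq:sys}.
\end{corollary}
\begin{pf}
By Theorem~\ref{thm_main}, $\tilde g^r(\lambda x+\theta)=g^r(x)$ for all $x$ and $r$. \qed
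\end{pf}

\begin{corollary}\label{cor_one}
\textit{One Mismatch Suffices -} Consider a network with a 2-connected graph. Suppose that the two sensors of one edge are $\psi_{ij}(s)=a_{ij}f(s-h_{ij})+b_{ij}$ and $\psi_{ji}(s)=a_{ji}f(s-h_{ji})+b_{ji}$, where $f$ is odd, $a_{ij},a_{ji}>0$, and $h_{ij}+h_{ji}\ne0$. Then the graph is unbalanced. Within the class of Theorem~\ref{thm_main}, the drift map thus determines all sensors up to a single pair $(\lambda,\theta)$.
\end{corollary}
\begin{pf}
If $\rho_{ij}$ were constant, then $f'(s-h_{ij})=Cf'(s+h_{ji})$ for some $C$, because $f'$ is even. Integration gives $C=1$. The positive integrable function $f'$ would then be periodic, which is impossible. Every cycle through this edge is therefore unbalanced. \qed
\end{pf}

\section{Examples}
\label{sec:ex}
The first example illustrates the dichotomy, and the others show its limits.

\emph{A distant mismatch.} On a 2-connected graph, let all sensors be $1+\tanh s$. Form a second network by replacing both sensors of one edge with $1+\frac2\pi\arctan s$. The graph is balanced, so the drift maps coincide. Now shift one sensor of any other edge horizontally by the same $h\ne0$ in both networks. By Corollary~\ref{cor_one}, the drift maps differ, however small $h$ is and however far apart the two edges and the observed agent are.

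\emph{Unbounded sensors.} For $\psi_{ij}(s)=s$, \cite[Thm.~1]{xu2026} shows that $\nu(r)$ is the root $c$ of $\sum_iF_i^{-1}(c)=\sum_ir_i$. Neither the graph nor the individual actuators can be recovered.

A different failure occurs for $\psi_{ij}(s)=W_{ij}e^s$ with identity actuators, where $W_{ij}>0$ on edges and $W_{ij}=0$ otherwise. The variables $u_i=e^{-x_i}$ obey $\dot u=(W-\operatorname{diag}r)u$, so $-\nu(r)$ is the dominant eigenvalue of $W-\operatorname{diag}r$. Replacing $W$ by $W^\top$ preserves the drift map. The warps are $\omega_{ij}(s)=s+\log(W_{ij}/W_{ji})$. On a triangle with $W_{12}W_{23}W_{31}\ne W_{21}W_{32}W_{13}$, they are not trivial, although the triangle is unbalanced.

\emph{Smooth sensors.} Take a triangle with all sensors $1+\tanh s$. Form a second network with a smooth diffeomorphism $\omega_{12}\ne\mathrm{id}$ that equals the identity outside $[2,3]$. The load sets agree by the last step in the proof of Theorem~\ref{thm_main}. Their parts with $x_1-x_2\notin[2,3]$ also agree. Load maps are injective modulo $\one$, by the maximizer argument in Lemma~\ref{lem_ear}, so the parts with $x_1-x_2\in[2,3]$ agree as well. Now add the same small nonzero smooth bump, supported in $[0,1]$, to $\psi_{12}$ and $\tilde\psi_{12}$. The load sets still agree, and so do the drift maps by Remark~\ref{rem_weak}. The triangle is now unbalanced, but $\omega_{12}$ is not affine. Analyticity therefore cannot be replaced by smoothness.

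\section{Conclusion}
\label{sec:con}
Under Assumptions~\ref{ass_graph}--\ref{ass_sen}, this paper has determined all the information carried by the drift of one agent. After normalization of the sensor offsets, the drift always identifies the graph and the actuators. It identifies the sensors of a block, up to scale and coordinate origins, exactly when the block is unbalanced.

These are uniqueness results for exact data over all references. They give no bound on the number of experiments or on the effect of noise. It also remains open whether the tail condition in Assumption~\ref{ass_sen} can be removed for bounded sensors, and what the drift reveals about nonlinear sensors with the uniform sensitivity considered in \cite{xu2026}.

\appendices

\section{Proof of Lemma~\ref{lem_vel}}
\label{app_vel}
\begin{pf}
The field $g^r$ is bounded and locally Lipschitz, so solutions are unique and global. Brouwer's theorem gives points $x^n=ng^r(x^n)$. Along a subsequence, $x^n/n\to v$ and $p(x^n)\to q$, with $v_i=F_i(r_i-q_i)$. If $v_i>v_j$, then $x_i^n-x_j^n\to+\infty$. Separating the edges inside a level set from those leaving it yields \eqref{eq:level}.

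Now let $v$ be any vector satisfying \eqref{eq:level}, and fix $\epsilon>0$. On each level set $A$, choose a state whose load $p^A$ is close to the vector in \eqref{eq:level}, and assemble these states into $y^0$. Along $y(t):=y^0+(K+t)v$, relative states within a level set are constant. For large $K$, all other sensors stay close to saturation for all $t\ge0$. We can thus arrange $\|g^r(y(t))-v\|_\infty\le\epsilon$ for $t\ge0$. By comparison, every solution satisfies
\[
\|x(t)-y(t)\|_\infty\le\|x(0)-y(0)\|_\infty+\epsilon t.
\]
Since $\epsilon$ is arbitrary, $x(t)/t\to v$. This also proves uniqueness of $v$.

Finally, comparison gives $\|v(r')-v(r)\|_\infty\le\sup_x\|g^{r'}(x)-g^r(x)\|_\infty$. The bound tends to zero as $r'\to r$, because $p$ is bounded and the $F_i$ are continuous. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem_red}}
\label{app_red}
\begin{pf}
Suppose that (a) fails. We first claim that, if $S_0\subsetneq\V$ induces a marked graph, then $\G-k$ is marked for some $k\notin S_0$ of degree at least three.

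Enlarge $S_0$ to a maximal proper subset $S$ that induces a 2-connected graph. Among the paths with distinct ends in $S$ and a nonempty interior outside $S$, let $P=(a,k_1,\dots,k_n,b)$ be shortest; a fan shows that such paths exist. Adding its nodes to $S$ preserves 2-connectivity, so $\V\setminus S=\{k_1,\dots,k_n\}$.

Suppose that $n\ge2$. An edge between nonconsecutive inner nodes would shorten $P$. An edge from $k_l$ to $u\in S$ gives the shorter path $(a,k_1,\dots,k_l,u)$ if $u\ne a$ and $l<n$. It gives the shorter path $(u,k_l,\dots,k_n,b)$ if $u\ne b$ and $l>1$. The only remaining possibilities are the two end edges of $P$. Thus all inner nodes have degree two, and (a) holds. The same is true if $n=1$ and $k_1$ has degree two. Since (a) fails, the claim follows with $k=k_1$.

A shortest member of $\mathcal C$ has no chord, since a chord would create a shorter member by admissibility. As $\G$ is not a cycle, the node set of this member is proper. The claim gives a node $k$ of degree at least three with $\G-k$ marked.

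A fan from $k$ to a member of $\mathcal C$ in $\G-k$ forms a theta graph, so some member of $\mathcal C$ passes through $k$. A shortest such member has no chord at $k$, again by admissibility. It therefore misses a neighbor of $k$. Its node set is proper, contains $k$, and induces a marked graph. Applying the claim to this set gives $k'\ne k$ as in (b). \qed
\end{pf}

\section{Proof of Lemma~\ref{lem_tr}}
\label{app_tr}
\begin{pf}
The matrix $L(x)$ is symmetric with kernel spanned by $\one$, so $L(x)^\dagger$ is analytic. Take two disjoint paths from $\{a,b\}$ to $\{u,u'\}$. Grow them into a partition $\V=A\cup B$ such that $\G[A]$ and $\G[B]$ are connected, $a\in A$, $b\in B$, and $u,u'$ lie on different sides. Let $x(t)$, $0\le t<t^*$, be the maximal solution of
\[
\dot x=L(x)^\dagger(e_a-e_b),\qquad x(0)=K\one_A.
\]
The quantities $I_{ij}:=\frac{\mathrm d}{\mathrm dt}\psi_{ij}(x_i-x_j)$ form the unit electrical current from $a$ to $b$ for the conductances $\psi_{ij}'(x_i-x_j)$. This flow is acyclic, so $|I_{ij}|\le1$, and its total from $A$ to $B$ equals one. Hence
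\[
t^*\le\sum_{i\in A}\ \sum_{j\in B\cap\mathcal N_i}\big(\sigma_{ij}-\psi_{ij}(K)\big).
\]
For large $K$, this bound is smaller than the distance from every $\psi_{ij}(0)$ to $\{0,\sigma_{ij}\}$. The sensor outputs inside $A$ and inside $B$ then stay away from saturation, so the corresponding relative states remain bounded on $[0,t^*)$.

If $R\equiv0$, then $x_u-x_{u'}$ is constant by the symmetry of $L^\dagger$. Since $\one^\top x$ is also constant, $x(t)$ is bounded. This contradicts $t^*<\infty$. \qed
\end{pf}

\begin{thebibliography}{17}

\bibitem{demarina2015}
H.~Garc\'ia de Marina, M.~Cao, and B.~Jayawardhana, ``Controlling rigid formations of mobile agents under inconsistent measurements,'' \emph{IEEE Trans. Robot.}, vol.~31, no.~1, pp.~31--39, 2015.

\bibitem{xu2026}
Y.~Xu, E.~Morella Violeta, and H.~Garc\'ia de Marina, ``Shifted interaction functions: A unified framework for imperfect actuation and sensing in consensus networks,'' arXiv:2611.10582, 2026.

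\bibitem{timme2007}
M.~Timme, ``Revealing network connectivity from response dynamics,'' \emph{Phys. Rev. Lett.}, vol.~98, 224101, 2007.

\bibitem{sharf2019}
M.~Sharf and D.~Zelazo, ``Network identification for diffusively-coupled systems with minimal time complexity,'' arXiv:1903.04923, 2019.

\bibitem{lampert2026}
M.~Lampert, D.~Gr\"un, and I.~Scholtes, ``Single-snapshot inference of network couplings from universal dynamics at relative equilibrium,'' arXiv:2607.18977, 2026.

\bibitem{washburn2026}
J.~Washburn and M.~Simons, ``Uniqueness and reconstruction of reciprocal constitutive generators from equilibrium response maps,'' arXiv:2610.30146, 2026.

\bibitem{vizuete2024}
R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability with full excitations,'' arXiv:2405.07636, 2024.

\bibitem{anantharaman2026}
R.~Anantharaman, R.~Vizuete, J.~M. Hendrickx, and A.~Mauroy, ``Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations,'' arXiv:2603.03943, 2026.

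\bibitem{aeyels2008}
D.~Aeyels and F.~De~Smet, ``A mathematical model for the dynamics of clustering,'' \emph{Physica D}, vol.~237, pp.~2517--2530, 2008.

\bibitem{desmet2009}
F.~De~Smet and D.~Aeyels, ``Clustering in a network of non-identical and mutually interacting agents,'' \emph{Proc. R. Soc. A}, vol.~465, pp.~745--768, 2009.

\bibitem{loewy1986}
R.~Loewy, ``Principal minors and diagonal similarity of matrices,'' \emph{Linear Algebra Appl.}, vol.~78, pp.~23--64, 1986.

\bibitem{bollobas1998}
B.~Bollob\'as, \emph{Modern Graph Theory}. Springer, 1998.

\bibitem{chaiken1982}
S.~Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, no.~3, pp.~319--329, 1982.

\bibitem{zaslavsky1989}
T.~Zaslavsky, ``Biased graphs. I. Bias, balance, and gains,'' \emph{J. Combin. Theory Ser. B}, vol.~47, pp.~32--52, 1989.

\bibitem{kohlberg1980}
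E.~Kohlberg, ``Invariant half-lines of nonexpansive piecewise-linear transformations,'' \emph{Math. Oper. Res.}, vol.~5, no.~3, pp.~366--372, 1980.

\bibitem{evans1992}
L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{minty1960}
G.~J. Minty, ``Monotone networks,'' \emph{Proc. R. Soc. Lond. A}, vol.~257, pp.~194--212, 1960.

\end{thebibliography}

\end{document}
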